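# The Round Complexity of Private Distributed Machine Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private distributed learning algorithms are iterative, and every iteration costs time and privacy. This paper determines, up to subpolynomial factors, how many rounds of communication convex empirical risk minimization (ERM) requires. In dimension $d$, at inverse-polynomial excess risk $\gamma$ and with polynomially many records, the answer is $\min\{1/\gamma,\sqrt d\}$. The main result is the lower bound. It holds for every differentially private protocol, whatever the nodes compute and send, and for every non-private protocol that sends $\exp(d^{o(1)})$ bits. Its proof encodes $T$ steps of pointer chasing as a convex problem in only $T^{2+o(1)}$ dimensions. The same encoding shows that locally private logistic regression with a suitable regularizer needs $d^{1/2-o(1)}$ rounds. A private algorithm with a matching number of rounds shows that the exponent $1/2$ is exact.

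## 1. Introduction

In *distributed machine learning*, the nodes of a network train a common model by exchanging messages. These messages can expose the training data. Zhang and Zhu [1] therefore perturb every iteration of the alternating direction method of multipliers (ADMM), and call the resulting guarantee *dynamic differential privacy*. Their accuracy bounds contain an optimization error that depends on the number of iterations and is left unquantified. This number matters, because the privacy losses of the iterations add up.

How many iterations are unavoidable? Smith, Thakurta and Upadhyay [2] raised this question for local privacy. Dagan and Feldman [3] proved that one round is insufficient, and asked whether a few rounds suffice. The difficulty is that a node knows its entire loss function. It can send a Hessian, a proximal point, or any global summary. Lower bounds for gradient methods do not apply to such messages.

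In this work, we answer the question for convex ERM. The contributions are as follows.

**(i)** We prove that every private or bandwidth-limited protocol has excess risk $\Omega(1/T)$ after $T$ rounds, for all $T\le d^{1/2-o(1)}$. The form of the messages and the local computation are unrestricted.

**(ii)** We prove that $d^{1/2-o(1)}$ rounds are needed for regularized logistic regression under the assumptions of [1], when each node holds one i.i.d. record.

**(iii)** We show that these bounds are tight. A private protocol reaches excess risk $\gamma$ in $\sqrt d\,\mathrm{polylog}(d/\gamma)$ rounds.

**(iv)** We deduce that learning to inverse-polynomial accuracy on a network of diameter $D$ takes $D\cdot d^{1/2\pm o(1)}$ time steps.

### 1.1 Related Work

Many-round lower bounds are known for restricted algorithms. Arjevani and Shamir [4] and Scaman et al. [5] restrict the local updates. Woodworth and Srebro [6] allow gradient and proximal oracles in high dimension. For parallel gradient queries, Nemirovski's construction [7] gives about $d^{1/3}$ rounds, and Bubeck et al. [8] improve this to about $\sqrt d$. Their instances do not serve here, since a node that holds the hard function can announce its minimizer.

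Unrestricted protocols go back to Tsitsiklis and Luo [9]. One-round lower bounds appear in [3], [4]. Round tradeoffs are known for exact low-dimensional linear programming [10] and for locally private pointer chasing [11]. We know of no published polynomial round lower bound for convex learning that allows an arbitrary polynomial budget of records or bits.

Among upper bounds, smoothing gives $O(1/\gamma)$ rounds [12], parallel gradient queries give $\tilde O(d^{1/3}\gamma^{-2/3})$ [8], and a private cutting-plane method gives $\tilde O(d)$ [13].

Our proofs use several existing ideas. The round elimination argument is that of Nisan and Wigderson [14]. Hashing the past at several time scales is familiar from tree codes [15]. Hiding an assignment in random parity clauses follows Feldman, Perkins and Vempala [16]. Our algorithm uses Gaussian smoothing [17], the optimality conditions of Gaussian variational approximation [18], an extension of the Hessian stability lemma of [19], and a potential argument in the style of robust interior-point methods [20]. The main new ingredient is the embedding of Lemma 1.

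### 1.2 Organization of the Paper

Section 2 defines the problem and the privacy model. Section 3 states the lower bounds. Section 4 gives the matching algorithms, and Section 5 derives the resulting tradeoff. Section 6 concludes. The appendices contain the proofs.

## 2. Problem Statement

Consider $P\ge2$ nodes. Node $p$ holds a dataset $D_p$ of $B$ records. For a model $f\in\mathbb R^d$ and a publicly known loss $\mathcal L$, let
$$Z_p(f)=\frac1B\sum_{\xi\in D_p}\mathcal L(f;\xi),\qquad Z(f)=\frac1P\sum_{p=1}^PZ_p(f).$$

**Assumption 1.** For every record $\xi$, the function $\mathcal L(\cdot;\xi)$ is convex and 1-Lipschitz on $\mathbb R^d$.

The *excess risk* of an output $\hat f$ is $\mathbb E Z(\hat f)-\min_{\|f\|\le1}Z(f)$. Vector norms are Euclidean. For matrices, $\|\cdot\|_s$ is the Schatten $s$-norm, so $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm. The letters $c$ and $C$ denote positive absolute constants.

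### 2.1 Distributed Protocols

In round $t$, all nodes simultaneously broadcast messages. Node $p$ draws its message from an arbitrary density $Q_{p,t}(\cdot\mid D_p,\Pi_{t-1})$. The transcript $\Pi_{t-1}$ consists of the shared randomness and all earlier messages. The output is a function of the final transcript.

This model includes nodes with private memory, since $Q_{p,t}$ can be taken to be the conditional law of the next message. Lower bounds for broadcast protocols apply to every network.

### 2.2 Privacy Requirements

**Definition 1.** A protocol is *$\alpha$-private* if, for every node $p$, round $t$ and transcript, replacing one record of $D_p$ changes the likelihood $\prod_{u\le t}Q_{p,u}$ by a factor of at most $e^\alpha$.

Suppose that each iteration is $\alpha_p(t)$-differentially private given the past, in the spirit of [1]. Then the protocol is $\alpha$-private with $\alpha=\max_p\sum_t\alpha_p(t)$.

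**Definition 2.** A protocol has *leakage at most $\Lambda$* if, for every distribution of the datasets, the mutual information between the datasets and the transcript is at most $\Lambda$ nats.

An $\alpha$-private protocol has leakage at most $PB\alpha$, because the transcript likelihoods of any two inputs differ by a factor of at most $e^{PB\alpha}$. A protocol that sends $b$ bits in total has leakage at most $b$.

## 3. Lower Bounds on the Number of Rounds

For $d\ge16$ and a sufficiently large absolute constant $C_*$, define
$$T_*(d,\Lambda)=\sqrt d\,\exp\Big(-C_*\sqrt{\ln d\cdot\ln\ln(d+\Lambda)}\Big).$$
This equals $d^{1/2-o(1)}$ whenever $\Lambda\le\exp(d^{o(1)})$.

### 3.1 General Convex Losses

**Theorem 1.** *Let $P\ge2$, $B\ge1$ and $1\le T\le T_*(d,\Lambda)$.*

*(a) There is a loss satisfying Assumption 1 for which every $T$-round protocol with leakage at most $\Lambda$ has excess risk at least $c/T$ on some input.*

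*(b) There is also such a loss with 1-Lipschitz gradient for which every such protocol has, on some input, expected error at least $c/T^2$ for the objective $Z(f)+\frac\rho2\|f\|^2$. This holds for each $0\le\rho\le c/T^2$.*

**Proof: See Appendix A.**

Thus no protocol improves the familiar $1/T$ and $1/T^2$ rates until it has used almost $\sqrt d$ rounds.

The proof encodes a chain of pointers $k_{j+1}=\pi_j(k_j)$, whose maps alternate between two groups of nodes. There are far more possible pointers than dimensions. A fractional solution can therefore use incorrect pointers to imitate a small part of the correct one, and this error compounds along the chain. Suppressing it separately at each of $T$ steps costs about $T^3$ dimensions.

Our embedding lets hashes of earlier pointers choose the coordinates in which the current pointer is written. A path that has left the correct chain then almost never writes in the correct coordinates until it rejoins that chain. This reduces the dimension to $T^{2+o(1)}$.

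### 3.2 Logistic Regression

The losses in Theorem 1 are not those of a linear classifier. We now take the setting of [1]. Records satisfy $\|x\|\le1$ and $y\in\{-1,1\}$, and the regularizer $R$ is continuously differentiable and 1-strongly convex. For a distribution $\mathcal D$ of records, let
$$Z_{\mathcal D}(f)=\mathbb E_{\mathcal D}\ln\big(1+e^{-yf^{\top}x}\big)+\rho R(f).$$

**Assumption 2.** Each node holds one record. The records are drawn independently from an unknown distribution $\mathcal D$.

**Theorem 2.** *Let $1\le T\le T_*(d,0)$ and $\rho=(64d^4)^{-2}$. There is a regularizer $R$, depending only on $d$ and $T$, with the following property. Suppose that Assumption 2 holds and*
$$Pe^{2\alpha}\le d^{(\log_2\log_2d)/4}.$$
*Then for every $\alpha$-private $T$-round protocol there is a distribution $\mathcal D$ with*
$$\mathbb E Z_{\mathcal D}(\hat f)-\min_fZ_{\mathcal D}(f)\ge3.$$

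**Proof: See Appendix B.**

## 4. Performance of Private Algorithms

**Theorem 3.** *Suppose that Assumption 1 holds, $0<\gamma\le1/2$, and $\sqrt P\,B\alpha\ge(2d/\gamma)^C$. There are $\alpha$-private protocols with output in the unit ball and excess risk at most $\gamma$ that use*

*(a) $O(1/\gamma)$ rounds;*

*(b) $O\big(\sqrt d\,\ln^7(2d/\gamma)\big)$ rounds.*

**Proof: See Appendix C.**

Part (a) is a standard consequence of smoothing. We now describe the protocol for part (b).

### 4.1 Perturbed Gaussian Statistics

Let $z$ be a standard Gaussian vector, and define
$$F(f)=Z(f)+(\|f\|-1)_++\frac\gamma2\|f\|^2,\qquad \bar F(\mu,A)=\mathbb E F(\mu+Az).$$
The function $\bar F$ is jointly convex, and it is smooth where $A$ is invertible. Let $\mu(A)$ minimize $\bar F(\cdot,A)$, and let $H=\nabla_\mu^2\bar F\succeq\gamma I$. Gaussian integration by parts gives
$$\nabla_A\bar F=\mathbb E[\nabla F(\mu+Az)z^\top]=HA.$$
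For a scale parameter $\eta>0$, put
$$g(\mu,A)=\eta A^\top\nabla_\mu\bar F,\qquad K(\mu,A)=\eta A^\top HA.$$

In one round, every node releases
$$\mathbb E_z\big[\nabla Z_p(\mu+Az)\,(1,z^\top)\big]+\epsilon_p. \tag{1}$$
The noise has density proportional to $e^{-\zeta\|\epsilon_p\|_2}$, as in [1]. We take $\zeta=B\alpha/(2T)$, where $T$ is the total number of rounds. The average of these messages gives an estimate $\hat g$ of $g$ and a symmetrized estimate $\hat K$ of $K$.

### 4.2 Following the Path

The protocol increases $\eta$ while keeping $K(\mu(A),A)$ close to $I$. With a large absolute constant $C_0$, set
$$L=\lceil C_0\ln(2d/\gamma)\rceil,\quad\theta=L^{-4},\quad\beta=\theta^2/d,\quad\delta=\frac{\theta}{100\sqrt d}.$$
Let $\nu$ be the least even integer that is at least $\max\{4,\log_2d\}$.

A *probe* of a matrix $A'$ from a point $\mu'$ repeats the update $\mu'\leftarrow\mu'-A'\hat g(\mu',A')$ for $L$ rounds. It then uses one more round at the last point. The probe *passes* if $\|\hat g\|\le6\beta$ and $\|\hat K-I\|_\infty\le1/4$ there.

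**Algorithm 1: Private Gaussian Path Following**

1. Initialize $\eta=\gamma\beta^2/4$, $A=(\eta\gamma)^{-1/2}I$, $\hat\mu=0$ and $\hat K=I$.
2. While $\eta<6d/\gamma$, perform Steps 3–5.
3. Let $\hat Y=\hat K-I$ and $U=-\hat Y^{\nu-1}/\|\hat Y^{\nu-1}\|_2$. If $\hat Y=0$, take $U=I/\sqrt d$. Set $a=\beta$, $b=\theta$ and $\hat\mu_a=\hat\mu$.
4. Repeat the following trial.
   - Let $\tau=\min\{2a,(a+b)/2\}$.
   - Probe $A(I+\tau U)$ from $\hat\mu+\frac\tau a(\hat\mu_a-\hat\mu)$, obtaining $\hat\mu_\tau$ and $\hat K_\tau$.
   - Let $\hat\chi=\langle(I+\tau U)^{-1}\hat K_\tau-\hat K,U\rangle+\tau$.
   - If the probe fails or $\hat\chi>3\theta/4$, set $b=\tau$. Otherwise, if $\hat\chi<\theta/4$, set $a=\tau$. Otherwise, go to Step 5.
5. Set $A\leftarrow A(I+\tau U)$, $\hat\mu\leftarrow\hat\mu_\tau$, $\eta\leftarrow(1+\delta)\eta$ and $\hat K\leftarrow(1+\delta)\hat K_\tau$.
6. When the loop ends, or after $T$ rounds, output the projection of $\hat\mu$ onto the unit ball.

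## 5. The Tradeoff Between Rounds and Accuracy

**Corollary 1.** *Let $\gamma=d^{-a}$ for a fixed $a>0$. Suppose that $\sqrt PB\alpha\ge(2d/\gamma)^C$ and $PB\alpha\le\exp(d^{o(1)})$. The least number of rounds in which $\alpha$-private protocols guarantee excess risk $\gamma$ under Assumption 1 is*
$$\min\{1/\gamma,\sqrt d\}\cdot d^{\pm o(1)}.$$
*For $a<1/2$, it is $\Theta(1/\gamma)$.*

*Proof.* Theorem 1 forces $T\ge\min\{c/\gamma,T_*(d,PB\alpha)\}$. Theorem 3 gives the upper bound. ∎

Now suppose that a message crosses one edge of the network per time step.

**Corollary 2.** *Under the conditions of Corollary 1, suppose also that $\gamma\le c/(P\sqrt d)$. On every connected network of diameter $D$, the least number of time steps is $D\cdot d^{1/2\pm o(1)}$.*

*Proof.* Flooding implements one broadcast round in $D$ steps.

For the lower bound, place the two-node instance of Theorem 1 at two nodes at distance $D$. Give the other nodes zero loss, and make their randomness public. This scales the objective by $2/P$. Divide time into blocks of $D$ steps. A data holder's messages in one block depend on the other's messages only from earlier blocks. Each block is therefore one round of a two-node protocol with leakage at most $2B\alpha$, and Theorem 1 applies. ∎

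## 6. Conclusion

We have shown that private distributed convex learning takes $\min\{1/\gamma,\sqrt d\}$ rounds, up to subpolynomial factors. No polynomial increase in data, bandwidth or privacy budget changes this exponent.

Several questions remain. The bounds differ by a factor $d^{o(1)}$. The regularizer in Theorem 2 is specially constructed, and the theorem does not cover $R(f)=\frac12\|f\|^2$. Algorithm 1 uses polynomially more data than is statistically necessary. Finally, Theorem 1 covers approximately differentially private protocols only when their leakage is bounded.

## Appendix A. Proof of Theorem 1

We first construct the embedding. We then prove the theorem using Lemmas 1 and 2, which are proved afterwards.

### The embedding

Let $\Sigma$ be a set of $N\ge4$ unit vectors in $\mathbb R^n$. Write $\varrho(u,v)=(1-u^\top v)/2\in[0,1]$, and suppose that $\varrho(u,v)\ge\Delta>0$ for distinct $u,v\in\Sigma$. Let $M=T+1$. A *path* is a sequence $a=(a_0,\dots,a_M)$ in $\Sigma$ whose first letter is a fixed public letter.

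Fix an integer $h\ge1$, and let $S=h\lceil\log_2N\rceil$. By Bertrand's postulate, choose primes $q$ and $r$ with
$$M^{1/h}\le q\le2M^{1/h},\qquad 4qS^h/\Delta^2\le r\le8qS^h/\Delta^2.$$

For a time $0\le j<M$, let $j_0,\dots,j_{h-1}$ be its base-$q$ digits, least significant first. Let $j[s]=q^s\lfloor j/q^s\rfloor$. The *level-$s$ state* of a path is
$$\sigma_{j,s}(a)=\big(a_{j[s]},a_{j[s+1]},\dots,a_{j[h-1]}\big),\qquad 0\le s<h.$$
Encode each letter by $\lceil\log_2N\rceil$ bits. Let $p^a_{j,s}$ be the polynomial whose coefficients are the bits of $\sigma_{j,s}(a)$. Its degree is less than $S$. Modulo any prime, distinct states of the same level give polynomials that agree at fewer than $S$ points.

For $i\in\mathbb F_r$, define the *address*
$$\mathrm{ad}_{j,i}(a)=\Big(p^a_{j,0}(i)\bmod r;\ \ p^a_{j,s}(j_{s-1})\bmod q,\ \ 1\le s<h\Big).$$
There are $\Gamma=rq^{h-1}$ possible addresses. A *cell* is a triple consisting of $j$, $i$ and an address. Each cell owns $2n+1$ coordinates. For a vector $w$, we write the block of $\sqrt{3Mr}\,w$ in a given cell as $(m,u,v)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$.

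Define $e(a)$ to have block $(1,a_j,a_{j+1})$ in each cell $(j,i,\mathrm{ad}_{j,i}(a))$, and zero elsewhere. Then $\|e(a)\|=1$. Let $W$ be the convex hull of all the vectors $e(a)$. The dimension is
$$Mr\Gamma(2n+1)\le128(2n+1)\Delta^{-4}(2S^2)^hM^{2+1/h}. \tag{2}$$

In both applications, $n$, $1/\Delta$ and $\ln N$ are at most $e^{O(\lambda)}$, where $\lambda=\ln\ln(d+\Lambda)$. We may assume $\lambda\le\ln d$, since otherwise $T_*<1$. Take $h=\lceil\sqrt{\ln d/\lambda}\,\rceil$. Then (2) is at most $M^2\exp(O(\sqrt{\lambda\ln d}))$. This is at most $d$ when $T\le T_*$ and $C_*$ is large. We pad with zero coordinates to reach dimension $d$.

Fix a path $k$, and call the cells $(j,i,\mathrm{ad}_{j,i}(k))$ *true*. Averaging over the $r$ true cells of time $j$, define the linear functionals
$$X_j(w)=\operatorname{avg}\frac{m-k_j^\top u}2,\qquad Y_j(w)=\operatorname{avg}\frac{m-k_{j+1}^\top v}2.$$
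Put $\psi_j=Y_j-X_j/\Delta$ and $\Psi=\sum_{j<M}\psi_j$.

The following *decoder* does not depend on $k$. It projects a vector onto $W$, writes the projection $\bar w$ as a convex combination of the $e(a)$ by a fixed rule, and returns a path of largest weight. By Lemma 1(b), the paths other than $k$ have total weight at most $2\Psi(\bar w)/\Delta$. Therefore
$$\text{if the decoder does not return }k,\text{ then }\Psi(\bar w)\ge\Delta/4. \tag{3}$$

### Proof of Theorem 1

Let $N=\lceil(d+\Lambda)^4\rceil$. The Gilbert–Varshamov bound gives a set $\Sigma\subset\{\pm1/\sqrt n\}^n$ of size $N$ with $\Delta=1/4$ and $n=O(\ln N)$.

Draw independent uniform maps $\pi_0,\dots,\pi_{M-1}:\Sigma\to\Sigma$. Let $k$ be the path with $k_{j+1}=\pi_j(k_j)$. For $b\in\{0,1\}$, define
$$W_b=\operatorname{conv}\{e(a):a_{j+1}=\pi_j(a_j)\text{ for all }j\equiv b\ (\mathrm{mod}\ 2)\}.$$

Split the nodes into groups 0 and 1, each containing at least a third of them. Every record in group $b$ consists of $b$ and the maps of parity $b$. Its loss is $\operatorname{dist}(f,W_b)$. This loss satisfies Assumption 1, and $Z(e(k))=0$.

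Let $\bar w$ be the projection of $\hat f$ onto $W$. Since $W_b\subset W$, we have $\operatorname{dist}(\bar w,W_b)\le\operatorname{dist}(\hat f,W_b)$. By Lemma 1(a) and (c), the functional $\sum_{j\equiv b}\psi_j$ is nonpositive on $W_b$ and has norm at most $8M$. Hence
$$\Psi(\bar w)\le8M\big(\operatorname{dist}(\hat f,W_0)+\operatorname{dist}(\hat f,W_1)\big).$$

By Lemma 2, the decoder returns $k$ with probability at most
$$\frac1N+T\sqrt{\frac{\Lambda+M\ln N}{2N}}\le\frac12.$$
By (3), the two distances therefore sum to at least $u_0=1/(128M)$ with probability at least $1/2$. Thus $\mathbb EZ(\hat f)\ge u_0/6$. Some fixed choice of maps attains this bound, which proves (a).

For (b), compose the distance with the Huber function, equal to $u^2/2$ for $u\le1$ and $u-1/2$ otherwise. The new loss is the Moreau envelope of the distance. It satisfies Assumption 1 and has 1-Lipschitz gradient. The same argument gives $\mathbb EZ(\hat f)\ge u_0^2/48$, while the regularized minimum is at most $\rho/2$. ∎

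**Lemma 1.** *For all paths $k$ and $a$:*

*(a) $\psi_j(e(a))\le0$ unless $a_j=k_j$ and $a_{j+1}\ne k_{j+1}$;*

*(b) $\Psi(e(k))=0$, and $\Psi(e(a))\ge\Delta/2$ if $a\ne k$;*

*(c) the sum of the $\psi_j$ over any set of times has norm at most $2M/\Delta$.*

*Proof.* Let $\kappa_j$ be the fraction of $i\in\mathbb F_r$ with $\mathrm{ad}_{j,i}(a)=\mathrm{ad}_{j,i}(k)$. Then
$$\psi_j(e(a))=\kappa_j\big(\varrho(a_{j+1},k_{j+1})-\varrho(a_j,k_j)/\Delta\big). \tag{4}$$
This proves (a) and $\Psi(e(k))=0$.

For (c), the sum involves at most $Mr$ distinct cells. In each, its coefficients on $(m,u,v)$ have norm at most $1/(r\Delta)$. Its norm is therefore at most $\sqrt{3Mr}\sqrt{Mr}/(r\Delta)\le2M/\Delta$.

It remains to prove (b) for $a\ne k$. Call a time $j<M$ *live* if $\sigma_{j,0}(a)=\sigma_{j,0}(k)$, and *dead* otherwise. Call it a *fork* if it is live and $a_{j+1}\ne k_{j+1}$. Let $n_F$ be the number of forks. The time just before the first disagreement is a fork, so $n_F\ge1$.

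*Every maximal interval of dead times is immediately preceded by a fork.* Time 0 is live. If $j-1$ is live, each index $j[s]$ equals either $j$ or $(j-1)[s]$. Thus $j$ can be dead only if $a_j\ne k_j$. It follows that there are at most $n_F$ maximal dead intervals.

*Wrong windows contain few collisions.* A *level-$s$ window* is the set of times with a given value of $j[s]$. The state $\sigma_{j,s}$ is constant on it. Call the window *wrong* if this state differs between $a$ and $k$. All subwindows of a wrong window are wrong, because their states contain its state.

We claim that a wrong level-$s$ window contains at most $S^s$ times at which the address components $1,\dots,s$ all agree for $a$ and $k$. This is trivial for $s=0$. For $s\ge1$, component $s$ evaluates a fixed polynomial at the digit $j_{s-1}$, which indexes the subwindows of level $s-1$. It agrees for $a$ and $k$ in fewer than $S$ of these subwindows. Each is wrong, so the claim follows by induction.

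*Dead intervals are covered by few wrong windows.* Consider a maximal dead interval starting at $t\ge1$. The integers from $t$ to $q^h-1$ split into at most $q$ windows of each level $0,\dots,h-1$. Any of these windows that meets the dead interval starts at a dead time.

At the start $j$ of a level-$s$ window, $j[0]=\dots=j[s]$. So $\sigma_{j,0}$ and $\sigma_{j,s}$ contain the same letters, and a window that starts at a dead time is wrong. The interval therefore has at most
$$q(1+S+\dots+S^{h-1})\le2qS^{h-1}$$
times at which components $1,\dots,h-1$ all agree. At these times, component 0 gives $\kappa_j\le S/r$. At its other times, $\kappa_j=0$.

Summing over the dead intervals gives
$$\sum_{j\text{ dead}}\kappa_j\le n_F\,\frac{2qS^h}r\le n_F\,\frac{\Delta^2}2.$$
In (4), a fork contributes at least $\Delta$, any other live time contributes zero, and a dead time contributes at least $-\kappa_j/\Delta$. Hence $\Psi(e(a))\ge n_F\Delta/2\ge\Delta/2$. ∎

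**Lemma 2** (after [14]). *For the random maps above, a $T$-round protocol with leakage at most $\Lambda$ guesses $k_{T+1}$ with probability at most $1/N+T\sqrt{(\Lambda+M\ln N)/(2N)}$.*

*Proof.* Let $\mathcal H_t=(\Pi_t,k_0,\dots,k_t)$. The likelihood of $\mathcal H_t$ is a function of the even maps times a function of the odd maps. These two families are therefore independent given $\mathcal H_t$.

Let $\varepsilon_t$ be the expected total variation distance between the law of $k_{t+1}$ given $\mathcal H_t$ and the uniform law. Then $\varepsilon_0=0$.

For $t\ge1$, let $\mathcal H'$ consist of $\mathcal H_{t-1}$ and the round-$t$ messages of the group that holds $\pi_t$. The pointer $k_t$ is determined by the other group's maps and $\mathcal H_{t-1}$. The factorization shows that:

- the law of $k_t$ given $\mathcal H'$ equals its law given $\mathcal H_{t-1}$;
- the law of $\pi_t$ given $\mathcal H_t$ equals its law given $\mathcal H'$.

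Let $\delta_u\in[0,1]$ be the distance from uniform of the law of $\pi_t(u)$ given $\mathcal H'$. Then
$$\varepsilon_t=\mathbb E\delta_{k_t}\le\varepsilon_{t-1}+\frac1N\sum_{u\in\Sigma}\mathbb E\delta_u\le\varepsilon_{t-1}+\sqrt{\frac{I(\pi_t;\mathcal H')}{2N}}.$$
The last step uses Pinsker's inequality, Jensen's inequality and the independence of the values $\pi_t(u)$. Finally, $I(\pi_t;\mathcal H')\le\Lambda+M\ln N$, and a guess succeeds with probability at most $1/N+\varepsilon_T$. ∎

## Appendix B. Proof of Theorem 2

Let $\ell=\lceil\log_2d\rceil$ and $n=\ell^2$. Use the embedding of Appendix A with $\Sigma=\{\pm1/\sqrt n\}^n$ and $\Delta=1/n$. Draw the path $k$ uniformly, and write $\bar k_j=\sqrt n\,k_j\in\{\pm1\}^n$. Since $T_*\ge1$ and $C_*$ is large, we may assume that $d$ is large.

*The distribution.* To draw a record from $\mathcal D_k$, choose independently and uniformly a cell, an $\ell$-subset $J\subset[n]$, an index $l\in[n]$ and a label $y$. Then choose signs $b_0$ and $(b_e)_{e\in J}$ as follows. If the cell is not true, the signs are uniform. If it is a true cell of time $j$, they are uniform subject to an odd number of these $\ell+1$ equalities holding:
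$$b_e=\bar k_{j,e}\quad(e\in J),\qquad b_0=\bar k_{j+1,l}. \tag{5}$$

In the coordinates of the chosen cell, define the linear functional
$$V(w)=\sum_{e\in J}\frac{m+b_e\sqrt n\,u_e}2+\frac{m+b_0\sqrt n\,v_l}2-m.$$
Its squared norm is at most $3Mr\cdot n^2/2\le d^2$. Define the feature vector by $y\,w^\top x=V(w)/d$, so that $\|x\|\le1$.

*Low risk identifies the path.* In a true cell, $V(e(k))$ is the number of equalities in (5) that hold, minus one. In any other cell it is zero. Thus $V(e(k))\ge0$ always.

In a true cell, with probability $2^{-\ell}$, only the last equality in (5) holds. For this sign pattern, the average of $-V(w)$ over $i$, $J$ and $l$ is $Y_j(w)-\ell X_j(w)$. On $W$ we have $X_j\ge0$. Also $\ell\le1/\Delta$, $M\Gamma\le d$ and $2^\ell\le2d$. Hence
$$\mathbb E(-V(w))_+\ge\frac{\Psi(w)}{M\Gamma2^\ell}\ge\frac{\Psi(w)}{2d^2}\qquad(w\in W). \tag{6}$$

Put $s=64d^4$, so that $\rho=s^{-2}$, and define
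$$R(f)=\tfrac12\|f\|^2+s^2\operatorname{dist}(f,sW)^2.$$
This function is continuously differentiable and 1-strongly convex. At $f=s\,e(k)$, the objective is at most $\ln2+1/2$.

Apply the decoder to $\hat f/s$, and suppose that it fails. By (3) and (6), $\mathbb E(-V(\bar w))_+\ge1/(8d^3)$. Since $\ln(1+e^{-u})\ge(-u)_+$, the logistic risk of $s\bar w$ is at least 8. That risk is 1-Lipschitz. With $u=\|\hat f-s\bar w\|$, we obtain
$$Z_{\mathcal D_k}(\hat f)\ge8-u+u^2\ge7.75.$$
The excess is then greater than 6. It suffices to prove that the decoder fails with probability at least $1/2$.

*Later pointers are hidden.* Let $\mathcal D_k^t$ be the distribution obtained by imposing the parity condition only at times $j<t$. It depends only on $k_0,\dots,k_t$.

Fix a function $\phi$ of the record with $|\phi|\le1$. In a true cell, the density of the signs relative to the uniform law is
$$1+(-1)^\ell\,b_0\bar k_{j+1,l}\prod_{e\in J}b_e\bar k_{j,e}.$$
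So $|\mathbb E_{\mathcal D_k}\phi-\mathbb E_{\mathcal D_k^t}\phi|$ is at most the average, over all cells with $j\ge t$ and all $l$, of
$$\Big|\binom n\ell^{-1}\sum_Jc_J\prod_{e\in J}\bar k_{j,e}\Big|.$$
Here $c_J$ is the mean of $\phi\,b_0\prod_eb_e$ under uniform signs and label. It does not depend on $k$, and $|c_J|\le1$. The displayed products are orthonormal functions of $k_j$. Therefore
$$\mathbb E_{k_t,\dots,k_M}\big|\mathbb E_{\mathcal D_k}\phi-\mathbb E_{\mathcal D_k^t}\phi\big|\le\binom n\ell^{-1/2}. \tag{7}$$

*Each round reveals at most one pointer.* Fix a reference record $\xi_0$. Given a node and a past transcript, let $\omega_o(\xi)$ be the likelihood ratio, between records $\xi$ and $\xi_0$, of its past messages followed by a new message $o$. Privacy gives $e^{-\alpha}\le\omega_o\le e^\alpha$.

Given $k$ and $\Pi_{t-1}$, the nodes' records are independent. Node $p$'s next message has density proportional to
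$$Q_{p,t}(o\mid\xi_0,\Pi_{t-1})\;\mathbb E_{\mathcal D_k}\omega_o. \tag{8}$$
Define a reference process by replacing $\mathcal D_k$ in (8) with $\mathcal D_k^t$. By induction, its transcript $\Pi_t$ is independent of $k_{t+1},\dots,k_M$.

Both measures in (8) have mass at least $e^{-\alpha}$. After normalization, their total variation distance is at most
$$e^\alpha\,\mathbb E_{o\sim Q_{p,t}(\cdot\mid\xi_0,\Pi_{t-1})}\big|\mathbb E_{\mathcal D_k}\omega_o-\mathbb E_{\mathcal D_k^t}\omega_o\big|.$$
Under the reference process, $\omega_o$ and $k_0,\dots,k_{t-1}$ are jointly independent of $k_t,\dots,k_M$. By (7), the expected distance is at most $e^{2\alpha}\binom n\ell^{-1/2}$.

Couple the two processes one message at a time. In the reference process, $k_M$ is guessed with probability $2^{-n}$. The true decoder therefore succeeds with probability at most
$$2^{-n}+PTe^{2\alpha}\binom n\ell^{-1/2}\le\frac12,$$
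because $\binom n\ell\ge\ell^\ell\ge d^{\log_2\log_2d}$. Averaging over $k$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

It suffices to obtain excess risk $O(\gamma)$ and then rescale $\gamma$. In dimension $m$, noise with density proportional to $e^{-\zeta\|\epsilon\|}$ has mean zero and $\mathbb E\|\epsilon\|^2=m(m+1)/\zeta^2$. With $\zeta=B\alpha/(2T)$, it makes an average of $B$ vectors of norm at most one $(\alpha/T)$-differentially private.

**Part (a).** Replace each loss by its Moreau envelope with parameter $1/T$. This changes its value by at most $1/(2T)$. The new gradient has norm at most one and is $T$-Lipschitz. Each node releases its perturbed average gradient.

Lan's accelerated method [21] has expected error $O(\beta_0/T^2+v/\sqrt T)$ on the unit ball, for a $\beta_0$-smooth convex function and unbiased gradients of variance at most $v^2$. The excess risk is therefore
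$$O\Big(\frac1T+\frac{d\sqrt T}{\sqrt PB\alpha}\Big).$$
Take $T=\lceil1/\gamma\rceil$.

**Part (b).** Below, the constants $C$ do not depend on $C_0$. Take $T=\lceil C\sqrt dL^7\rceil$. By Bessel's inequality, one record contributes a matrix of Frobenius norm at most one to the average in (1). Hence the protocol is $\alpha$-private.

By Chebyshev's inequality and a union bound, with probability at least $1-\gamma$ all $T$ averaged noises have norm at most $c\beta\gamma/\sqrt d$. The complementary event adds at most $2\gamma$ to the excess risk. We work on the good event.

We show that the following invariant holds at every pass through Step 2, where $K_0=K(\mu(A),A)$:
$$\|K_0-I\|_\nu\le\tfrac18,\qquad\|A^{-1}(\hat\mu-\mu(A))\|\le14\beta,\qquad\|\hat K-K_0\|_2\le\tfrac\theta{100}. \tag{9}$$
Since $K_0\succeq\eta\gamma A^\top A$ and $\eta\le12d/\gamma$, the invariant gives $\eta\|A\|_\infty\le C\sqrt d/\gamma$. All estimates $\hat g$ and $\hat K$ in the ensuing probes therefore have error at most $\beta$.

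*Initialization.* The non-quadratic part of $F$ is 2-Lipschitz. Bessel's inequality gives $\|K_0-I\|_2\le2\eta\|A\|_\infty=\beta$. Also $\|\mu(A)\|\le2/\gamma$, so $\|A^{-1}\mu(A)\|\le\beta$. Thus (9) holds initially.

*Preservation.* Lemma 5 gives the last two bounds of (9) after Step 5. For the first, let
$$Y=K_0-I,\qquad Y'=(1+\delta)K_\tau-I,\qquad E=Y'-Y,$$
with $K_\tau$ as in Lemma 4. We have $\|\delta K_\tau\|_2\le\theta/50$. Lemmas 4 and 5 then give
$$\|E\|_4+\|Y'-\hat Y\|_4\le CL^{5/4}\theta,\qquad\langle E,U\rangle\ge\theta/20.$$

If $\|Y\|_\nu\le1/10$, then $\|Y'\|_\nu\le1/8$. Otherwise $y=\|\hat Y\|_{2\nu-2}\ge1/25$, since $d^{1/\nu}\le2$. By convexity,
$$\frac{\operatorname{tr}Y'^\nu-\operatorname{tr}Y^\nu}{\nu}\le\langle Y'^{\nu-1},E\rangle=-y^{\nu-1}\langle U,E\rangle+\langle Y'^{\nu-1}-\hat Y^{\nu-1},E\rangle.$$
Telescoping and the Schatten Hölder inequality bound the last term by
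$$\nu\max\{\|Y'\|_{2\nu-4},\|\hat Y\|_{2\nu-4}\}^{\nu-2}\,\|Y'-\hat Y\|_4\|E\|_4.$$
For every matrix $X$,
$$\|X\|_{2\nu-4}^{\nu-2}\le d^{1/(2\nu-2)}\|X\|_{2\nu-2}^{\nu-2}\le2\|X\|_{2\nu-2}^{\nu-2}.$$
Moreover, $\|Y'\|_{2\nu-2}\le(1+1/\nu)y$ and $\nu\le L$. The last term is thus at most $Cy^{\nu-1}L^{7/2}\theta^2\le y^{\nu-1}\theta/20$. Hence $\|Y'\|_\nu\le\|Y\|_\nu$, and (9) is preserved.

*Rounds and accuracy.* There are $O(L/\delta)=O(\sqrt dL^5)$ passes. Each makes $O(L)$ probes of $L+1$ rounds.

At termination, compare $(\mu(A),A)$ with $(\arg\min F,0)$. Joint convexity gives
$$\bar F(\mu(A),A)-\min F\le\langle HA,A\rangle=\operatorname{tr}K_0/\eta\le2d/\eta.$$
By Jensen's inequality and Lemma 3(b),
$$F(\hat\mu)\le\bar F(\hat\mu,A)\le\min F+(2d+1)/\eta\le\min F+\gamma/2.$$
The projected output satisfies $Z(\hat f)\le F(\hat\mu)\le\min_{\|f\|\le1}Z(f)+\gamma$. ∎

For the lemmas, fix a base point $(\mu,A)$. For a vector $m$ and a symmetric matrix $X$, write
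$$\Phi(m,X)=\eta\bar F(\mu+Am,A(I+X)).$$

**Lemma 3.** *Suppose that $\eta\le12d/\gamma$ and that $K=K(\mu,A)$ satisfies $\|K-I\|_\infty\le1/3$. If $u=\|m\|+\|X\|_2\le L^{-2}$, then:*

*(a) $\|\nabla_m^2\Phi(m,X)-K\|_\infty\le CLu$;*

*(b) $\frac12I\preceq\nabla_m^2\Phi(m,X)\preceq\frac32I$;*

*(c) $\Phi(0,X)\le\Phi(0,0)+\langle K,X\rangle+CL\|X\|_1\|X\|_2$.*

*Proof.* Let $\varphi(y)=\eta F(\mu+Ay)$, and fix a unit vector $e$. Convolve $\varphi$ with $\mathcal N(0,ee^\top/2)$, and let $\omega$ be the second derivative of the result along $e$. Convexity and the Lipschitz bound give
$$0\le\omega\le C(1+\eta\|A\|_\infty)\le\exp(L).$$

For $\lambda\in[0,1]$, let $a(\lambda)$ be the mean of $\omega$ under
$$\mathcal N\big(\lambda m,\ I-ee^\top/2+\lambda(2X+X^2)\big).$$
Then $a(0)=e^\top Ke\le2$ and $a(1)=e^\top\nabla_m^2\Phi(m,X)e$.

We have $a'=\mathbb E[\omega s]$, where the score $s$ is a polynomial of degree at most two with $L^2$ norm at most $Cu$. By Gaussian hypercontractivity [22], $(\mathbb E|s|^L)^{1/L}\le(L-1)(\mathbb Es^2)^{1/2}$. Hölder's inequality gives
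$$|a'|\le CLu\,(\sup\omega)^{1/L}a^{1-1/L}\le CLu(1+a).$$
Integrating proves (a), and (b) follows.

For (c), Gaussian integration by parts and (a) give
$$\frac{d}{d\lambda}\Phi(0,\lambda X)=\langle\nabla_m^2\Phi(0,\lambda X)(I+\lambda X),X\rangle\le\langle K,X\rangle+CL\|X\|_2\|X\|_1.$$
Integrate over $\lambda\in[0,1]$. ∎

Now assume (9), and take $(\mu(A),A)$ as the base point. For the unit Frobenius norm matrix $U$ of Step 3, define
$$A_\tau=A(I+\tau U),\quad m_\tau=A^{-1}(\mu(A_\tau)-\mu(A)),\quad K_\tau=K(\mu(A_\tau),A_\tau).$$
The function $v(\tau)=\min_m\Phi(m,\tau U)$ is convex and differentiable. Its derivative is $\langle G_\tau,U\rangle$, where $G_\tau=\nabla_X\Phi(m_\tau,\tau U)$ is the symmetric part of $(I+\tau U)^{-1}K_\tau$. Put
$$\chi(\tau)=v'(\tau)-v'(0)+\tau.$$
This function is increasing, and $\chi(\tau)\ge\tau$.

**Lemma 4.** *If $\tau\ge0$ and $\chi(\tau)\le\theta$, then:*

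*(a) $\|K_\tau-K_0\|_4\le CL^{5/4}\theta$, and in particular $\|K_\tau-I\|_\infty\le1/6$;*

*(b) $\langle K_\tau-K_0,U\rangle\ge\chi(\tau)/2$;*

*(c) $\|m_\tau-\frac\tau am_a\|\le C\theta$ whenever $0<\tau/2\le a\le\tau$;*

*(d) $\chi(\tau+\lambda)-\chi(\tau)\le CL\sqrt d\,\lambda$ for $0\le\lambda\le\theta$.*

*Proof.* Joint convexity at $(m_\tau,\tau U)$ gives
$$\Phi(0,X)\ge v(\tau)+\langle G_\tau,X-\tau U\rangle.$$
Combine this with $v(\tau)\ge v(0)+\tau v'(0)$ and Lemma 3(c). For $\|X\|_2\le\theta$, we obtain
$$\langle G_\tau-K_0,X\rangle\le\theta^2+CL\|X\|_1\|X\|_2.$$

Order the eigenpairs $(\lambda_i,e_i)$ of $G_\tau-K_0$ by decreasing $|\lambda_i|$. Take
$$X=\theta i^{-3/4}\sum_{l\le i}\operatorname{sign}(\lambda_l)e_le_l^\top.$$
This gives $|\lambda_i|\le CL\theta i^{-1/4}$, and hence $\|G_\tau-K_0\|_4\le CL^{5/4}\theta$.

The matrix $K_\tau-G_\tau$ is the symmetric part of $\tau U(I+\tau U)^{-1}K_\tau$. Its Frobenius norm is at most $2\tau\|K_\tau\|_\infty$. This first gives $\|K_\tau\|_\infty\le2$, and then (a). Part (b) follows from
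$$\langle K_\tau-G_\tau,U\rangle=\tau\operatorname{tr}\big(U^2(I+\tau U)^{-1}K_\tau\big)\ge\tau/2.$$

For (c), convexity gives
$$\Phi\big(\tfrac a\tau m_\tau,aU\big)\le\big(1-\tfrac a\tau\big)v(0)+\tfrac a\tau v(\tau)\le v(0)+av'(\tau)\le v(a)+\theta^2.$$
By (a), Lemma 3(b) applies at $(\mu(A_a),A_a)$. It shows that every $m$ with $\Phi(m,aU)\le v(a)+\theta^2$ lies within $C\theta$ of $m_a$. This proves (c).

For (d), apply Lemma 3(c) at $(\mu(A_\tau),A_\tau)$ with $X=2\lambda(I+\tau U)^{-1}U$. This gives
$$v(\tau+2\lambda)\le v(\tau)+2\lambda v'(\tau)+CL\sqrt d\,\lambda^2.$$
Convexity then gives $v'(\tau+\lambda)\le v'(\tau)+CL\sqrt d\,\lambda$. ∎

**Lemma 5.** *Under (9), Step 4 ends after $O(L)$ probes. At its end, $\theta/5\le\chi(\tau)\le\theta$ and*
$$\|A_\tau^{-1}(\hat\mu_\tau-\mu(A_\tau))\|\le14\beta,\qquad\|\hat K_\tau-K_\tau\|_2\le\theta/200. \tag{10}$$

*Proof.* If a probe passes, then $\|g\|\le7\beta$ and $\|K-I\|_\infty\le1/3$ at its last point. Lemma 3(b), applied there, gives the first bound in (10). By Lemma 3(a), the matrix error is at most $\beta+CL\sqrt d\,\beta\le\theta/200$. Thus $|\hat\chi-\chi(\tau)|\le\theta/50$.

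We maintain three properties:
$$\chi(a)\le\theta/3,\qquad\chi(b)\ge2\theta/3,\qquad\|A^{-1}(\hat\mu_a-\mu(A_a))\|\le C\theta.$$
Initially, the first follows from Lemma 4(d), and the second from $\chi(\theta)\ge\theta$. For the third, Lemma 3(c) gives
$$\Phi(0,\beta U)-v(\beta)\le CL\sqrt d\,\beta^2\le\theta^2.$$
As in the proof of Lemma 4(c), this implies $\|m_\beta\|\le C\theta$.

Suppose that a trial has $\chi(\tau)\le\theta$. By Lemma 4(c), its probe starts within $C\theta\le L^{-2}$ of $\mu(A_\tau)$, in the norm $\|A_\tau^{-1}\cdot\|$. By Lemma 3(b), each update takes a distance $u$ to at most $u/2+\beta$. The final distance is at most $3\beta$, and the probe passes. A failed probe therefore has $\chi(\tau)>\theta$. Together with (10), this shows that all three properties are preserved.

By Lemma 4(d), $b-a\ge\beta$ throughout. While $b>3a$, a trial either doubles $a$ or sets $b=2a$. Once $b\le3a$, every trial halves $b-a$. There are thus $O(\ln(1/\beta))=O(L)$ trials. The last has $\theta/4\le\hat\chi\le3\theta/4$, which gives the stated bounds on $\chi(\tau)$. ∎
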